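# Sound Targets for Forward KL Greedification: Uniqueness, a Sharp Reward Threshold and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularized reinforcement learning, reducing the reverse KL divergence to the Boltzmann policy improves the policy, whereas reducing the forward KL can make it worse. We keep the forward KL and ask for which target policies and state weightings *every* reduction improves the soft objective. We call such a choice sound. We show that soundness forces the target to be linear in the soft advantage, and determines the state weighting as well. We then show that the target proportional to $\pi(Q^\pi-\tau\log\pi)$ is sound whenever rewards are at least $(1-\log 2)\tau$, and that this constant cannot be lowered. A reward shift always meets the condition, and the guarantee needs only on-policy states and no trust region. Iterating this target converges to the optimal soft policy at a linear rate that does not depend on the number of states, and no sequence of sound targets is faster in the worst case by more than a constant factor. For continuous actions, soundness is impossible over unrestricted densities and is restored by a uniform bound on them.

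## 1 Introduction

Approximate policy iteration alternates between evaluating a policy and greedifying it. With a parameterized policy, greedification usually means reducing a divergence to a target policy, averaged over states. Three choices are involved: the divergence, the target and the state weighting.

Chan et al. (2021) studied the first choice. They fixed the target to be the Boltzmann distribution over soft action values, as in Soft Actor-Critic (Haarnoja et al., 2018), and compared the reverse KL (RKL) with the forward KL (FKL). RKL reduction, weighted by the state distribution of the *new* policy, is equivalent to policy improvement. FKL reduction can lower the value of every state, and their sufficient condition for improvement often requires almost all of the FKL to be removed. This is unfortunate, because the FKL is a weighted log-likelihood and is convex in the logits.

We ask the complementary question. *If the divergence is the FKL, which targets and weightings guarantee that any reduction improves the entropy-regularized objective, and what does that guarantee cost?*

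The closest work concerns the unregularized objective with positive rewards. There, the expectation-maximization (EM) view of policy search (Dayan and Hinton, 1997; Toussaint and Storkey, 2006; Peters and Schaal, 2007) leads to the target $\pi Q^\pi/V^\pi$. Ghosh et al. (2020, Proposition 6) proved that any FKL reduction towards it, weighted by $d^\pi V^\pi$, improves the return. Štrupl et al. (2022) proved that iterating it converges, with an asymptotic, instance-dependent rate in finite MDPs.

These arguments need a reward that does not depend on the policy. If we freeze the entropy bonus at the old policy, we are left with an error $\tau\,\mathrm{KL}(\pi_{\rm new}\|\pi_{\rm old})$ under the new state distribution, which the EM bound does not control. Recent work leaves this gap open. Sanokowski et al. (2026) analyze entropy-regularized FKL updates with exact fitting and a fixed critic. The return bound for re-estimated advantages in the survey of Nenu et al. (2026) subtracts the fitting error, and Deshmukh et al. (2026) treat the unregularized return within a trust region.

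We make the following contributions.

1. We show that, up to scale, a sound FKL objective has only one free parameter per state, a baseline. In particular, no state weighting repairs the Boltzmann target, outside degenerate cases.
2. We prove that the soft value is a sound baseline when rewards are at least $(1-\log2)\tau$, and that this threshold is sharp. The guarantee extends to action-value estimates, whose error enters through its on-policy mean square.
3. We show that with continuous actions and unrestricted densities no objective that moves the policy is sound, and that a density bound restores the guarantee.
4. We prove global $O(1/k)$ and linear convergence rates, with no distribution mismatch coefficient.
5. We prove a matching lower bound for all sequences of sound targets. For rewards in $[0,1]$ and three actions, the worst case is $\Theta\big(\frac{1}{(1-\gamma)\tau}\log\frac{\tau}{\epsilon}\big)$ iterations, over a wide range of accuracies $\epsilon$.

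## 2 Problem Formulation

We consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, rewards $r$, discount $\gamma\in[0,1)$ and start distribution $\rho_0$. The transition probabilities $P(s'|s,a)$ sum to at most one, and the missing mass ends the episode. We write $(Pf)(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Logarithms are natural.

Let $\Pi_+$ be the set of policies that give every action positive probability. The discounted visitation is
$$D^\pi(s)=\sum_t\gamma^t\Pr(S_t=s)=\frac{d^\pi(s)}{1-\gamma}.$$
We discard states that are never visited, so $D^\pi>0$ for $\pi\in\Pi_+$.

The temperature is $\tau>0$ unless stated otherwise, and all value functions are soft:
$$Q^\pi=r+\gamma PV^\pi,\qquad G^\pi=Q^\pi-\tau\log\pi,\qquad V^\pi(s)=\sum_a\pi(a|s)G^\pi(s,a).$$
The soft advantage is $A^\pi=G^\pi-V^\pi$, and the objective is $\eta(\pi)=\mathbb E_{\rho_0}[V^\pi(S)]$.

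We use two known facts. First, the optimal soft policy $\pi^*$ lies in $\Pi_+$, has $A^{\pi^*}=0$, and its value $V^*$ satisfies $V^*\ge V^\pi$ for all $\pi$ (Geist et al., 2019). We write $\eta^*=\eta(\pi^*)$ and $V_{\max}=\max_sV^*(s)$. Second, the soft performance difference lemma (Chan et al., 2021) states that
$$\eta(\pi)-\eta(\mu)=\sum_sD^\pi(s)\Big[\sum_a\pi(a|s)A^\mu(s,a)-\tau\,\mathrm{KL}(\pi\|\mu)(s)\Big].\tag{1}$$

## 3 Approximate Greedification with the FKL

In this section we define the guarantee we want, and introduce the target that will provide it.

### 3.1 Sound Objectives

An FKL objective is a pair $(w,q)$ of a state weighting $w\ge0$ and a target policy $q$. Both may depend on the MDP and on $\pi_{\rm old}\in\Pi_+$ in any way. The reduction achieved by a policy $\pi$ is
$$\Delta(\pi)=\sum_sw(s)\big[\mathrm{KL}(q\|\pi_{\rm old})(s)-\mathrm{KL}(q\|\pi)(s)\big]=\sum_{s,a}w(s)q(a|s)\log\frac{\pi(a|s)}{\pi_{\rm old}(a|s)}.$$

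**Definition 1 (Soundness).** The objective $(w,q)$ is *sound* at $\pi_{\rm old}$ if every $\pi\in\Pi_+$ with $\Delta(\pi)\ge0$ has $\eta(\pi)\ge\eta(\pi_{\rm old})$.

Equivalently, minimizing the FKL exactly is safe in every policy class $\Pi\subseteq\Pi_+$ that contains $\pi_{\rm old}$. To see this, note that a violating $\pi$ minimizes the FKL over the class $\{\pi_{\rm old},\pi\}$.

### 3.2 Defining a Target Policy

**Assumption 2 (Reward Floor).** For all $(s,a)$, $\;r(s,a)\ge(1-\log2)\,\tau$.

Under this assumption $G^\pi$ and $V^\pi$ are positive, and we define the *linear target*
$$\mathcal T\pi(a|s)=\pi(a|s)\,\frac{Q^\pi(s,a)-\tau\log\pi(a|s)}{V^\pi(s)}=\pi(a|s)\Big(1+\frac{A^\pi(s,a)}{V^\pi(s)}\Big).$$

The assumption can always be met. For $\beta\ge0$, *shifting by $\beta$* replaces $r$ by $r+\beta(1-\gamma P\mathbf 1)$. This raises each reward by at least $(1-\gamma)\beta$ and adds $\beta$ to every value, so advantages and performance differences are unchanged.

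### 3.3 The Weighting over States

For a *baseline* $c:\mathcal S\to(0,\infty)$ with $c+A^{\pi_{\rm old}}\ge0$, consider
$$w=c\,D^{\pi_{\rm old}},\qquad q=\pi_{\rm old}\,\big(1+A^{\pi_{\rm old}}/c\big).\tag{2}$$
Its FKL reduction is
$$L_c(\pi)=\sum_{s,a}D^{\pi_{\rm old}}(s)\,\pi_{\rm old}(a|s)\,\big(c(s)+A^{\pi_{\rm old}}(s,a)\big)\log\frac{\pi(a|s)}{\pi_{\rm old}(a|s)}.$$
Targets of this shape also arise from $\chi^2$ penalties (Belousov and Peters, 2019). The choice $c=V^{\pi_{\rm old}}$ gives $q=\mathcal T\pi_{\rm old}$, and we write $L_V$ for its reduction. This is an on-policy log-likelihood weighted by soft returns, so estimating it requires neither a partition function nor importance weights.

Raising $c$ subtracts a nonnegative multiple of $\mathrm{KL}(\pi_{\rm old}\|\pi)$ from $L_c$, as Le Roux (2016) observed for reward shifts. Hence *any baseline that is pointwise larger than a sound one is sound*.

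## 4 Theoretical Results on Policy Improvement Guarantees

We first show that (2) is the only possibility, and then that it works. We extend the guarantee to estimates and continuous actions, and finish with upper and lower bounds on convergence. All proofs are in Appendix A.

### 4.1 The Form of a Sound Objective

**Theorem 3 (Sound Targets Are Linear).** If $(w,q)$ is sound at $\pi_{\rm old}$, then $w>0$. Moreover, either $q=\pi_{\rm old}$, or $(w,q)$ has the form (2) after multiplying $w$ by a positive constant.

The reason is geometric. One level set lies inside another and touches its boundary at $\pi_{\rm old}$, so the two are tangent there.

**Corollary 4 (Exponential and Greedy Targets Are Unsound).** Suppose $A^{\pi_{\rm old}}(s,\cdot)$ takes at least three values in some state. Let $q$ be deterministic, or let $q\propto\pi_{\rm old}\exp(\xi A^{\pi_{\rm old}})$ with $\xi>0$. Then $(w,q)$ is unsound for every $w$.

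The Boltzmann target is the case $\xi=1/\tau$. Smaller $\xi$ gives its mirror descent variants, so keeping the target close to the old policy does not restore soundness.

### 4.2 Policy Improvement with the Linear Target

Tangency does not imply that any finite baseline is sound, and for continuous actions none will be. The following inequality is what controls the policy-dependent part of the reward.

**Lemma 5 (Entropy Inequality).** Let $m(x)=1-\log(2x)$. For probability vectors $p,u$ with positive entries,
$$\sum_ap_a\,m(p_a)\log\frac{m(u_a)}{m(p_a)}\ge0.$$

It leads to a forward counterpart of (1), in which states are weighted by the reference policy $\mu$.

**Lemma 6 (Forward Performance Difference).** Under Assumption 2, for all $\mu,\pi\in\Pi_+$,
$$\eta(\mu)\log\frac{\eta(\pi)}{\eta(\mu)}\ \ge\ \sum_sD^\mu(s)V^\mu(s)\Big[\mathrm{KL}(\mathcal T\mu\|\mu)-\mathrm{KL}(\mathcal T\mu\|\pi)+\mathrm{KL}(\mathcal T\mu\|\mathcal T\pi)\Big](s).$$
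If $\tau=0$ and $r>0$, the same holds for every policy $\mu$.

Taking $\mu=\pi_{\rm old}$ gives policy improvement. Taking $\mu=\pi^*$ will give convergence.

**Theorem 7 (Improvement Under Any FKL Reduction).** Under Assumption 2, for all $\pi_{\rm old},\pi_{\rm new}\in\Pi_+$,
$$\eta(\pi_{\rm new})\ \ge\ \eta(\pi_{\rm old})\exp\frac{L_V(\pi_{\rm new})}{\eta(\pi_{\rm old})}\ \ge\ \eta(\pi_{\rm old})+L_V(\pi_{\rm new}).$$
In particular, the target $\mathcal T\pi_{\rm old}$ with weighting $d^{\pi_{\rm old}}V^{\pi_{\rm old}}$ is sound.

The FKL may increase in some states, and the two policies may be arbitrarily far apart. By comparison, the on-policy RKL bound of Chan et al. (2021) requires a trust region in every state and pays a penalty proportional to the square root of its radius. By Section 3.3, a constant baseline $c\ge V_{\max}$ is also sound, and then the weighting is simply $d^{\pi_{\rm old}}$.

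The reward floor does not depend on the number of actions or on the smallest action probability, and it is the best possible.

**Proposition 8 (Counterexample Below the Floor).** For every $\gamma\in[0,1)$, $\tau>0$ and $0\le\alpha<1-\log2$, there is an MDP with all rewards equal to $\alpha\tau$, and a policy $\pi_{\rm old}$, at which $\mathcal T\pi_{\rm old}$ is unsound for every weighting.

#### 4.2.1 Extension to Action-value Estimates

Let $\hat Q$ be an estimate with error $e=\hat Q-Q^{\pi_{\rm old}}$, and let $b>0$ satisfy $e\ge-b$. If $\hat Q\ge0$, any upper bound on $Q^{\pi_{\rm old}}$ can serve as $b$. Put $\hat G=\hat Q-\tau\log\pi_{\rm old}+b$. Let $\hat L$ be the FKL reduction for the target proportional to $\pi_{\rm old}\hat G$ and the weighting $D^{\pi_{\rm old}}\sum_a\pi_{\rm old}\hat G$.

**Proposition 9 (Approximate FKL Reduction).** Under Assumption 2, for all $\pi_{\rm new}\in\Pi_+$,
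$$\eta(\pi_{\rm new})-\eta(\pi_{\rm old})\ \ge\ \hat L(\pi_{\rm new})-\frac1b\sum_{s,a}D^{\pi_{\rm old}}(s)\,\pi_{\rm old}(a|s)\,e(s,a)^2.$$

The penalty is the critic's on-policy squared error, and does not involve $\pi_{\rm new}$.

#### 4.2.2 Continuous Actions

In this subsection only, let $\mathcal A=[0,1]$, let $r$ be bounded, and let policies be densities that are each bounded above and away from zero.

**Proposition 10 (Soundness for Densities).**

(a) In a one-step problem with a single state, every objective with $\Delta(\tilde\pi)>0$ for some $\tilde\pi$ is unsound.

(b) In any finite-state MDP with $r\ge\tau(1+\log M)$, Lemma 6 and Theorem 7 hold for policies with densities at most $M$.

The obstruction in (a) is that a narrow spike of small mass costs little FKL but arbitrarily much differential entropy.

### 4.3 Convergence of Sound Greedification

**Theorem 11 (Global Convergence).** Let $\pi_0$ be uniform and $\pi_{k+1}=\mathcal T\pi_k$.

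(a) Under Assumption 2, or if $\tau=0$ and $r>0$,
$$\eta^*-\eta(\pi_k)\le\frac{V_{\max}\log|\mathcal A|}{(1-\gamma)(k+1)}.$$

(b) If $r\ge2\tau$ and $V^*(s)\ge V_{\max}/2$ for all $s$,
$$\eta^*-\eta(\pi_k)\le\frac{V_{\max}\log|\mathcal A|}{1-\gamma}\Big(1-\frac{\tau}{4V_{\max}}\Big)^k.$$

For rewards in $[0,1]$, shift by $\beta=\frac{1+\tau(2+\log|\mathcal A|)}{1-\gamma}$. Then $r\ge2\tau$ and $\beta\le V^*\le2\beta$, so (b) applies, and accuracy $\epsilon$ is reached once
$$k\ \ge\ \frac{8\beta}{\tau}\log\frac{2\beta\log|\mathcal A|}{(1-\gamma)\epsilon}.\tag{3}$$

At $\tau=0$, part (a) gives a non-asymptotic, gap-free rate for the iteration of Štrupl et al. (2022). The proof tracks a KL divergence from $\pi^*$, as is standard for alternating minimization (Csiszár and Tusnády, 1984) and policy mirror descent (Agarwal et al., 2021; Lan, 2023). Here that divergence has to be weighted by $V^*$ for our argument to telescope.

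When the target cannot be represented, partial reductions still drive the gradient of the true objective to zero.

**Corollary 12 (Log-linear Policies).** Let Assumption 2 hold and $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$ with $\|\phi\|_2\le1$. Then each greedification problem is convex. If each step attains at least a fraction $\kappa>0$ of $\sup_\theta L_V(\pi_\theta)$, then
$$\sum_{k\ge0}\|\nabla_\theta\eta(\pi_{\theta_k})\|_2^2\le\frac{2V_{\max}^2}{\kappa(1-\gamma)}.$$

### 4.4 A Lower Bound for All Sound Targets

One might hope to beat (3) by choosing smaller baselines adaptively. Call $\pi_0,\pi_1,\ldots\in\Pi_+$ a *sound iteration* if each $\pi_{k+1}$ is the target of some objective that is sound at $\pi_k$. These objectives may be chosen with full knowledge of the MDP.

**Theorem 13 (The Cost of Soundness).** Let $\tau\le1$ and suppose
$$N:=\frac{\gamma(1+\tau\log3)}{(1-\gamma)\tau}\ge120.$$
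There is an MDP with two states, three actions and rewards in $[0,1]$ on which every sound iteration from the uniform policy satisfies
$$\eta^*-\eta(\pi_k)\ \ge\ \frac{\tau}{30}\,e^{-60k/N}\qquad\text{for all }k\le N^2/360.$$
On the same MDP, one exact step to the Boltzmann target reaches $\pi^*$.

To compare the bounds, take three actions, $\gamma\ge1/2$ and $\frac{\tau}{30}e^{-N/6}\le\epsilon\le\tau/N^2$. Theorem 13 requires at least $\frac N{60}\log\frac{\tau}{30\epsilon}$ iterations, while the right side of (3) is at most $32N\log(18N^2\tau/\epsilon)$. Both are $\Theta(N\log(\tau/\epsilon))$.

The instance contains one very costly action. If the target is far from the old policy, a new policy can spend part of the available FKL reduction on that action, even when the target gives it almost no probability. A sound target must therefore stay close.

## 5 Discussion and Conclusion

The failure of FKL reduction found by Chan et al. (2021) comes from pairing the FKL with an exponential target. With a linear target, every FKL reduction improves the soft objective, under the old policy's state distribution and in any policy class. No other form of target has this property. Its cost is a worst-case iteration count proportional to the ratio of the value range to the temperature.

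Our sharpness statements are worst-case. A particular MDP may admit smaller sound baselines than Theorem 7 provides, and we have not determined them instance by instance. The lower bound concerns iterations that move to their targets, and covers accuracies down to $\frac{\tau}{30}e^{-N/6}$. Finally, we assumed exact expectations and ran no experiments. Adding sampling error to Proposition 9 is a natural next step.

## Appendix A. Proofs

The proofs follow the order of Section 4. We omit the arguments $s,a$ when they are clear. We use two standard inequalities, the first for positive numbers and the second for $x\ge0$:
$$\sum_ix_i\log\frac{y_i}{x_i}\le\Big(\sum_ix_i\Big)\log\frac{\sum_iy_i}{\sum_ix_i}\quad\text{(log-sum)},\qquad(1+x)\log(1+x)\le x+\frac{x^2}2.$$

### A.1 Proofs for Section 4.1: The Form of a Sound Objective

**Proof of Theorem 3.** Write $\mu=\pi_{\rm old}$. The bracket in (1) is strictly concave in $\pi(\cdot|s)$ and vanishes at the interior point $\mu(\cdot|s)$, so it is negative at some other interior point. If $w(s)=0$, changing $\mu$ at $s$ alone would then lower $\eta$ with $\Delta=0$. Hence $w>0$.

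Suppose $q\ne\mu$. Consider directions $v$ with $\sum_av(s,a)=0$ for every $s$. The derivatives of $\Delta$ and, by (1), of $\eta$ at $\mu$ are
$$\ell_1(v)=\sum_{s,a}\frac{wq}{\mu}\,v,\qquad\ell_2(v)=\sum_{s,a}D^\mu A^\mu v.$$
Since $q\neq\mu$, we have $\ell_1\ne0$. If $\ell_1(v)>0$, soundness gives $\eta(\mu+tv)\ge\eta(\mu)$ for small $t>0$, so $\ell_2(v)\ge0$. This also rules out $A^\mu\equiv0$, for which (1) would give a strict decrease. As $A^\mu$ has mean zero under $\mu$, it is non-constant in some state, and so $\ell_2\ne0$.

A nonzero linear functional that is nonnegative on $\{\ell_1>0\}$ is a positive multiple of $\ell_1$. Rescale $w$ so that $\ell_1=\ell_2$. Then $wq/\mu-D^\mu A^\mu$ does not depend on $a$, and we may write it as $D^\mu(s)c(s)$. Multiplying by $\mu$ and summing over $a$ gives $w=cD^\mu$. Thus $c>0$ and $q=\mu(1+A^\mu/c)$. ∎

**Proof of Corollary 4.** In both cases $q\ne\pi_{\rm old}$, so soundness would make $q/\pi_{\rm old}$ a strictly increasing affine function of $A^{\pi_{\rm old}}(s,\cdot)$. An exponential agrees with an affine function at no more than two points. A deterministic $q$ would force $A^{\pi_{\rm old}}(s,a)=-c(s)$ for all actions but one. Either way, the advantage would take at most two values. ∎

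### A.2 Proofs for Section 4.2: Policy Improvement with the Linear Target

**Proof of Lemma 5.** Let $g(x)=x\,m(x)$, which is positive on $(0,1]$. Since $g'(x)=-\log(2x)$, $g$ is strictly increasing on $(0,\frac12]$. We need two more facts.

(i) *For $x<\frac12$, $g(x)<g(1-x)$.* The difference $g(1-x)-g(x)$ has derivative $\log(4x(1-x))<0$ and vanishes at $\frac12$.

(ii) *The ratio $g(x)/g(1-x)$ is strictly increasing on $(0,1)$.* Its logarithmic derivative is $\frac{g'(x)}{g(x)}+\frac{g'(1-x)}{g(1-x)}$, which is symmetric about $\frac12$. For $x<\frac12$ it is positive, by (i) and because $g'(x)>-g'(1-x)>0$.

We must show that $\Phi(u)=\sum_ag(p_a)\log m(u_a)$ is minimized at $u=p$. Each term is bounded below and tends to $+\infty$ as $u_a\to0$, so $\Phi$ has a minimizer $u$ with positive entries. Since $\partial\Phi/\partial u_a=-g(p_a)/g(u_a)$, the Lagrange condition is
$$g(u_a)=\lambda\,g(p_a)\quad\text{for all }a,$$
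for some $\lambda>0$. It suffices to show that this forces $u=p$. That claim is symmetric in $u$ and $p$, so assume $\lambda\ge1$.

In any positive probability vector, $x_a>x_b$ implies $g(x_a)>g(x_b)$. This is clear if $x_a\le\frac12$, and otherwise $g(x_a)>g(1-x_a)\ge g(x_b)$ by (i). So $p$ and $u$ have their largest entry at a common index, say $1$. All their other entries are at most $\frac12$, where $g$ is strictly increasing. If $\lambda=1$, those entries agree, and so $u=p$.

If $\lambda>1$, then $u_b>p_b$ for all $b\ne1$. Put $x=1-p_1$, $x'=1-u_1$ and $k=x'/x>1$. Some $b\ne1$ has $u_b\ge kp_b$. Using $m(p_b)\ge m(x)$ and then (ii),
$$\lambda\ge\frac{g(kp_b)}{g(p_b)}=k\Big(1-\frac{\log k}{m(p_b)}\Big)\ge k\Big(1-\frac{\log k}{m(x)}\Big)=\frac{g(x')}{g(x)}>\frac{g(u_1)}{g(p_1)}=\lambda.$$
This is a contradiction. ∎

**Proof of Lemma 6.** Let $R^\pi=r-\tau\log\pi$, so that $G^\pi=R^\pi+\gamma PV^\pi$. We first show that in every state
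$$\sum_a\mu R^\mu\log\frac{R^\pi}{R^\mu}\ge0.\tag{4}$$
For $\tau=0$ the sum is zero. For $\tau>0$, we have $R^\pi=\tau m(\pi)+z$ with $z=r-(1-\log2)\tau\ge0$. For $x,y>0$, the function
$$z\mapsto(x+z)\log\frac{y+z}{x+z}\tag{5}$$
is nondecreasing, because its derivative is $\log t+1/t-1\ge0$ with $t=\frac{y+z}{x+z}$. The sum in (4) is therefore at least its value at $z=0$, which is nonnegative by Lemma 5.

Let $F=V^\mu\log(V^\pi/V^\mu)$. The log-sum inequality gives
$$G^\mu\log\frac{G^\pi}{G^\mu}\ \ge\ R^\mu\log\frac{R^\pi}{R^\mu}+\gamma PF.\tag{6}$$
Since $G^\pi=V^\pi\,\mathcal T\pi/\pi$ and $\mu G^\mu=V^\mu\,\mathcal T\mu$, we also have
$$\sum_a\mu G^\mu\log\frac{G^\pi}{G^\mu}=F-V^\mu K,\qquad K:=\sum_a\mathcal T\mu\,\log\frac\pi\mu+\mathrm{KL}(\mathcal T\mu\|\mathcal T\pi),\tag{7}$$
with sums over the support of $\mu$. Note that $K$ is the bracket in the lemma.

Averaging (6) over $\mu$ and using (4) and (7) gives $F-\gamma\sum_a\mu\,PF\ge V^\mu K$. We sum this against $D^\mu$. The left side telescopes to $\sum_s\rho_0F$, which is at most $\eta(\mu)\log(\eta(\pi)/\eta(\mu))$ by the log-sum inequality. ∎

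**Proof of Theorem 7.** Apply Lemma 6 with $\mu=\pi_{\rm old}$ and $\pi=\pi_{\rm new}$, and drop the nonnegative term $\mathrm{KL}(\mathcal T\mu\|\mathcal T\pi)$. What remains on the right is $L_V(\pi_{\rm new})$. Exponentiate, and use $e^x\ge1+x$. ∎

**Proof of Proposition 8.** Take one state and two actions, both of which end the episode with reward $\alpha\tau$. Then $\eta(\pi)=\tau(\alpha+\mathcal H(\pi))$, where $\mathcal H$ is the entropy, and $\mathcal T\pi\propto\pi(\alpha-\log\pi)$.

The function $x(\alpha-\log x)$ has derivative $\alpha-1+\log2<0$ at $\frac12$. So for $\pi_{\rm old}=(\frac12+\delta,\frac12-\delta)$ with small $\delta>0$, the target favours the *second* action. The mirrored policy $(\frac12-\delta,\frac12+\delta)$ therefore has strictly smaller FKL and the same entropy. By continuity, moving slightly further from uniform keeps the FKL reduced and strictly lowers $\eta$. ∎

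**Proof of Proposition 9.** Let $\mu=\pi_{\rm old}$, $y=\log(\pi_{\rm new}/\mu)$ and $x=e(s,a)/b\ge-1$. Since $\sum_a\mu\,(\exp y-1)=0$,
$$\hat L(\pi_{\rm new})-L_V(\pi_{\rm new})=b\sum_{s,a}D^\mu\mu\,\big[(1+x)y-\exp y+1\big].$$
The supremum of the bracket over $y$ is $(1+x)\log(1+x)-x$, which is at most $x^2$. The result follows from Theorem 7. ∎

**Proof of Proposition 10.** (a) Let $\pi$ be the mixture of $\tilde\pi$, with weight $1-\delta$, and the uniform density on $[0,h]$, with weight $\delta$. Then $\Delta(\pi)\ge\Delta(\tilde\pi)+w\log(1-\delta)$, which is positive for a small $\delta$ independent of $h$. But
$$\mathcal H(\pi)\le(1-\delta)\mathcal H(\tilde\pi)+\delta\log h+\log2,$$
so $\eta(\pi)\to-\infty$ as $h\to0$.

(b) Only (4) needs a new proof. Let $n=R^\mu/\tau$ and $y=\log(\pi/\mu)$, so that $n\ge1$ and $n-y=R^\pi/\tau\ge1$. We claim that $n\log(1-y/n)\ge1-e^y$. By (5), the left side is nondecreasing in $n$.

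- For $y\le0$, it is at least $\log(1+|y|)\ge1-e^{-|y|}$.
- For $y\ge0$, it is at least $-(1+y)\log(1+y)\ge-y-y^2/2\ge1-e^y$.

Integrating the claim against $\mu$ gives (4). ∎

### A.3 Proofs for Section 4.3: Convergence of Sound Greedification

**Proof of Theorem 11.** Let
$$\Psi_k=\sum_sD^{\pi^*}(s)\,V^*(s)\,\mathrm{KL}(\pi^*\|\pi_k)(s),$$
where for $\tau=0$ we take $\pi^*$ to be a deterministic optimal policy. We have $\mathcal T\pi^*=\pi^*$ and $\Psi_0\le V_{\max}\log|\mathcal A|/(1-\gamma)$.

(a) Lemma 6 with $\mu=\pi^*$ and $\pi=\pi_k$, together with $\log x\le x-1$, gives
$$\eta^*-\eta(\pi_k)\le\Psi_k-\Psi_{k+1}.\tag{8}$$
Lemma 6 with $\mu=\pi_k$ and $\pi=\mathcal T\pi_k$ shows that $\eta(\pi_k)$ is nondecreasing. Summing (8) over the first $k+1$ iterates proves the bound.

(b) We first show by induction that $\pi_k\ge e^{-V_{\max}/\tau}$. This holds at $k=0$ because $V^*\ge\tau\log|\mathcal A|$. For the step, $\pi_{k+1}\ge f(\pi_k)$ with $f(x)=\tau x(1-\log x)/V_{\max}$. The function $f$ is increasing on $(0,1]$ and satisfies $f(e^{-V_{\max}/\tau})\ge e^{-V_{\max}/\tau}$.

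Now use the notation of the proof of Lemma 6 with $\mu=\pi^*$ and $\pi=\pi_k$, so that $G^\mu=V^*$ and $F\le0$. Let $y=\log(\pi^*/\pi)$, so that $R^\pi=R^\mu+\tau y$. We claim that for every $(s,a)$,
$$V^*\log\frac{G^\pi}{V^*}-\gamma PF\ \ge\ \tau\chi(y),\qquad\chi(y):=\frac y4+\frac34(1-e^{-y}).\tag{9}$$

*Case $y<0$.* Put $u=-y$ and $n=R^\pi/\tau\ge2$. By (6), the left side of (9) is at least
$$-\tau(n+u)\log(1+u/n)\ge-\tau(u+u^2/4).$$
Since $\chi(-u)\le-u-3u^2/8$, the claim holds.

*Case $y\ge0$.* Put $\tilde G=R^\mu+\gamma PV^\pi$. Then $0<\tilde G\le V^*$ and $G^\pi=\tilde G+\tau y$. The log-sum inequality gives $V^*\log(\tilde G/V^*)\ge\gamma PF$. Hence, with $n=V^*(s)/\tau\ge2$, the left side of (9) is at least
$$V^*\log(1+\tau y/\tilde G)\ge\tau n\log(1+y/n).$$
Moreover, $y\le V_{\max}/\tau\le2n$. Both $n\log(1+y/n)$ and $\chi(y)$ vanish at zero, so we compare their derivatives. With $z=y/n\in[0,2]$ we have $e^{-y}\le e^{-2z}$, and it suffices to show $\frac1{1+z}\ge\frac14+\frac34e^{-2z}$. This is equivalent to $(3-z)e^{2z}\ge3(1+z)$, which holds because
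$$(3-z)(1+2z+2z^2)=3+5z+2z^2(2-z)\ge3+3z.$$
This proves (9).

Since $\sum_a\pi^*(1-e^{-y})=0$, the average of $\chi(y)$ under $\pi^*$ is $\frac14\mathrm{KL}(\pi^*\|\pi)$. Average (9) over $\pi^*$, use (7), and sum against $D^{\pi^*}$:
$$\Psi_k-\Psi_{k+1}\ \ge\ -\sum_s\rho_0F+\frac\tau4\sum_sD^{\pi^*}\,\mathrm{KL}(\pi^*\|\pi_k)\ \ge\ \frac{\tau}{4V_{\max}}\Psi_k.$$
So $\Psi_k$ contracts at the stated rate, and $\eta^*-\eta(\pi_k)\le\Psi_k$ by (8). ∎

**Proof of Corollary 12.** At step $k$, the function $\theta\mapsto L_V(\pi_\theta)$ vanishes at $\theta_k$, and by (1) its gradient there is $\nabla_\theta\eta(\pi_{\theta_k})$. Its Hessian is $-\sum_sD^{\pi_{\theta_k}}V^{\pi_{\theta_k}}\,\mathrm{Cov}_{\pi_\theta}(\phi)$, whose eigenvalues lie in $[-\Lambda,0]$ with $\Lambda=V_{\max}/(1-\gamma)$. So the function is concave, and its supremum is at least $\|\nabla_\theta\eta(\pi_{\theta_k})\|_2^2/(2\Lambda)$. By Theorem 7, the step raises $\eta$ by at least $\kappa$ times this amount. The total increase is at most $V_{\max}$. ∎

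### A.4 Proofs for Section 4.4: A Lower Bound for All Sound Targets

**Proof of Theorem 13.** *The MDP.* Episodes start in $s_0$. There, actions $1$ and $2$ lead to $s_1$ with rewards $\tau$ and $0$, and action $3$ ends the episode with reward $0$. In $s_1$, every action gives reward $1$ and stays in $s_1$.

A policy that is uniform at $s_1$ has zero advantage there. By Theorem 3, every iterate therefore stays uniform at $s_1$, and $Q^{\pi_k}(s_0,\cdot)=\tau(N+1,N,0)$. The Boltzmann target at $s_0$ is $B\propto(e,1,e^{-N})$, and the Boltzmann policy is optimal.

We identify a policy with its distribution $p$ at $s_0$, and measure advantages $A_i$ and the baseline $c=c(s_0)$ in units of $\tau$. Then
$$\eta=\tau\big(N+J(p)\big),\qquad J(p)=p_1-Np_3+\mathcal H(p),\qquad x:=A_1-A_2=1-\log\frac{p_1}{p_2}.$$
Initially $x_0=1$. Soundness makes $J$ nondecreasing along the iteration, so $J(p)\ge\frac{1-N}3+\log3$. Since also $J(p)\le1-Np_3+\log3$, every iterate satisfies
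$$J(p)\ge-N/3,\qquad p_3\le\tfrac12.$$

*Step 1: if $e^{-N/12}\le x\le1$, every sound baseline exceeds $c_0:=N/12$.* Suppose not. Then $c_0$ is itself sound, by Section 3.3. In units of $\tau$, its reduction is $L(p')=\sum_i\omega_i\log(p_i'/p_i)$, where the weights $\omega_i=p_i(c_0+A_i)$ are nonnegative and sum to $c_0$. Also, $p_1\ge p_2\ge\frac1{2(1+e)}\ge\frac18$. Define
$$t=\frac{x}{128c_0},\qquad\delta=\frac{tx}{4c_0},\qquad\tilde p=p+t\,(1,-1,0),\qquad p'=(1-\delta)\tilde p+\delta\,(0,0,1).$$
Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get $L(\tilde p)\ge tx-64c_0t^2=tx/2$. Hence
$$L(p')\ge L(\tilde p)+c_0\log(1-\delta)\ge tx/2-2c_0\delta=0.$$

On the other hand, concavity gives $J(\tilde p)\le J(p)+tx$. The bound on the entropy of a mixture gives
$$J(p')\le(1-\delta)J(\tilde p)-\delta N+\delta\big(1+\log\tfrac1\delta\big).$$
We have $tx=\delta N/3$, $J(p)\ge-N/3$ and $\delta\ge x^2/(4N^2)\ge e^{-N/6}/(4N^2)$. Therefore
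$$J(p')-J(p)\le\delta\Big(\frac N3+\frac N3-N+1+\log\frac1\delta\Big)\le\delta\Big(1+\log(4N^2)-\frac N6\Big).$$
The right side is negative for $N\ge120$, which contradicts soundness.

*Step 2: $x$ decays slowly.* Suppose $e^{-N/12}\le x_k\le1$. By Theorem 3 and Step 1, either $\pi_{k+1}=\pi_k$, or
$$x_{k+1}=x_k-\log\Big(1+\frac{x_k}{c+A_2}\Big)\qquad\text{with }c>N/12.$$
Here $A_2=-\log p_2-J(p)\ge-3$, so $c+A_2\ge N/24$. In both cases,
$$x_k\ \ge\ x_{k+1}\ \ge\ (1-24/N)\,x_k\ \ge\ e^{-30/N}x_k.$$
By induction, $1\ge x_k\ge e^{-30k/N}\ge e^{-N/12}$ for all $k\le N^2/360$.

*Step 3: the optimality gap.* We have $\eta^*-\eta=\tau\,\mathrm{KL}(p\|B)$. Let $\sigma$ be the logistic function. Conditioned on the first two actions, $p$ and $B$ give action $1$ the probabilities $\sigma(1-x)$ and $\sigma(1)$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(p\|B)\ \ge\ 2(1-p_3)\big(\sigma(1)-\sigma(1-x)\big)^2\ \ge\ \sigma'(1)^2x^2\ \ge\ \frac{x^2}{30}.$$
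Substituting the bound of Step 2 completes the proof. ∎
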